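\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\Ints}{\mathcal{I}}
\newcommand{\Lnk}{\mathcal{L}}
\newcommand{\snd}{\mathrm{send}}
\newcommand{\rcv}{\mathrm{rec}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\po}{\mathit{po}}
\newcommand{\src}{\mathit{src}}
\newcommand{\mb}{\mathit{mb}}
\newcommand{\grow}{\mathsf{grow}}
\newcommand{\build}{\mathsf{build}}

\title{On the Completeness of Verifying Message Passing Programs under Bounded Pathwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{headings}
\maketitle

\begin{abstract}
We study finite-state processes that communicate through unbounded FIFO mailboxes. Such a system is synchronizable if its executions can be rearranged into rounds of sends followed by receives. Checking this property, and checking reachability when it holds, are known to be PSPACE-complete, even for rounds of unbounded size. We obtain the same complexity without assuming rounds. We define \emph{$k$-tame} systems and prove that, for $k$ in unary, checking $k$-tameness and checking reachability in $k$-tame systems are both PSPACE-complete. A system is $k$-tame whenever its traces have pathwidth at most $k$. In particular, every synchronizable system with $n$ processes is $(3n+1)$-tame, and the converse fails. We also prove that a FIFO trace of treewidth $\tau$ has pathwidth $2^{O(\tau\log\tau)}+O(\tau\log n)$. Hence a system is $k$-tame for some $k$ exactly when its traces have bounded treewidth, or equivalently a decidable monadic second-order theory. Whether such a $k$ exists is undecidable.
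\end{abstract}

\section{Introduction}

Many concurrent programs consist of processes that interact only through messages. Each process owns a FIFO buffer, its mailbox, in which incoming messages wait until they are read. Sending never blocks, so the buffers are unbounded. As a result, reachability is undecidable even for finite-state processes~\cite{BZ}.

A bounded analysis explores only the executions that respect some bound. It can find errors, but to prove correctness it needs a \emph{completeness check}, which certifies that no behavior was missed. Bouajjani, Enea, Ji and Qadeer~\cite{BEJQ} proposed an analysis with such a check. It explores sequences of rounds, each made of at most $k$ sends followed by receives of these messages. A system is $k$-synchronizable if these executions account for all its traces. Their main theorem states that both the analysis and the check are PSPACE-complete. Di Giusto, Laversa and Lozes repaired the decidability proofs~\cite{GLL20} and showed how to decide whether a suitable $k$ exists~\cite{GLL21}. Delpy, Muscholl and Sutre~\cite{DMS} then obtained PSPACE-completeness for rounds of unbounded size.

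Rounds remain a strong restriction. They rule out, for instance, a client that issues three requests before it reads the answers. Bollig et al.~\cite{BGFLLS} showed that completeness is decidable for every class of traces that has bounded treewidth and is definable in monadic second-order logic (MSO). That method relies on tree automata and gives no PSPACE bound.

In this paper we give a single analysis, with a completeness check, that runs in space polynomial in the system and the bound, and that covers every system of bounded treewidth for some value of the bound. The analysis assembles a trace event by event, in an order that need not respect causality, and remembers a bounded number of events. The number required is determined by the pathwidth of the trace, which we call its \emph{width}.

The difficulty lies in the check. A trace has large width if \emph{all} assembly orders fail, and it is not clear how to verify this in polynomial space. We therefore look for two patterns whose presence forces width larger than $k$, and whose absence forces width $O(k^3)$. A system is \emph{$k$-tame} if no trace contains them. For finite-state systems with $n$ processes we prove the following.
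\begin{itemize}
\item For $k$ in unary, checking $k$-tameness is PSPACE-complete, and so is reachability in $k$-tame systems (Theorem~\ref{th:main}).
\item The single value $k=3n+1$ covers all the synchronizable systems of~\cite{BEJQ,GLL20,GLL21,DMS} under the mailbox semantics (Proposition~\ref{pr:old}). It also covers systems that have no rounds and cannot be run with bounded buffers (Section~\ref{sec:example}).
\item A system is $k$-tame for some $k$ iff its traces have bounded treewidth, iff their MSO theory is decidable (Theorem~\ref{th:max}). So no method that decides all MSO properties of traces applies to more systems.
\end{itemize}

The last result rests on a property of FIFO communication: a trace of treewidth $\tau$ has width $2^{O(\tau\log\tau)}+O(\tau\log n)$, whatever its length (Theorem~\ref{th:collapse}). Nothing similar holds for arbitrary graphs, since trees have unbounded pathwidth. In our model, where a process may write to its own mailbox, this bound cannot be made polynomial in $\tau$ and $n$ (Theorem~\ref{th:lower}).

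The resulting method tries $k=1,2,\ldots$ until it finds an error or establishes tameness. It terminates exactly when the system is incorrect or has bounded treewidth. In contrast with rounds, the existence of a suitable $k$ is undecidable (Proposition~\ref{pr:undec}).

\section{Motivating Example}\label{sec:example}

Consider a client $c$ that sends any number of requests and then reads the answers, and a server $s$ that answers each request before it takes the next. Their behaviors are the prefixes of the words in
\[
c:\ \snd(c,s,\mathsf{req})^*\,\rcv(c,\mathsf{ans})^*
\qquad
s:\ \bigl(\rcv(s,\mathsf{req})\,\snd(s,c,\mathsf{ans})\bigr)^*.
\]
This system is not synchronizable, for any size of rounds. Take requests $q_1,q_2,q_3$ with answers $a_1,a_2,a_3$, all received, and let $\rho$ give the round of each message. A send that follows a receive of the same process belongs to a later round. The server thus imposes $\rho(a_1)\le\rho(q_2)<\rho(a_2)\le\rho(q_3)$, while the client imposes $\rho(q_3)\le\rho(a_1)$.

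Rescheduling does not bound the buffers either. Just after the client sends its $j$-th request, they hold at least $j-1$ messages in total.

Yet the traces are easy to assemble. For $i=1,2,\ldots$, we add the send of $q_i$, its receive, the send of $a_i$, and its receive. The two phases of the client are built side by side and joined at the end. Besides the event being added, we remember four events: the latest event of the server, the latest send of the client, and the first and latest receives of the client. In the terms defined below, every trace has width at most $4$, and the system is $4$-tame.

\section{Message Passing Systems}\label{sec:systems}

We use the model of~\cite{BEJQ}. A \emph{system} $\Sys$ consists of $n$ processes. Each process $p$ is a finite automaton with initial state $l_p^0$, whose transitions are labeled by actions $\snd(p,q,v)$ and $\rcv(p,v)$. The first appends the payload $v$ to the buffer of $q$, where $q=p$ is allowed. The second removes $v$ from the head of the buffer of $p$. An \emph{execution} is a finite sequence of such steps from the initial states and empty buffers. The \emph{reachability problem} asks whether some execution reaches a given local state. All systems in this paper are finite-state, and $|\Sys|$ is the total size of the automata.

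\smallskip\noindent{\bf Traces.}
A \emph{pre-trace} is a finite set of events labeled by actions, with two relations. The program order $\po$ totally orders the events of each process. The relation $\src$ matches every receive $\rcv(q,v)$ with one send $\snd(p,q,v)$, using no send twice. A \emph{message} is a pair $(s,r)\in\src$, and the other sends are \emph{unmatched}. An execution defines a pre-trace, called its \emph{trace}. We write $\Tr(\Sys)$ for the set of traces of $\Sys$. Traces are \emph{FIFO}: two messages with the same sender and the same receiver are received in the order in which they were sent.

For two sends $s,s'$ with the same destination, let $(s,s')\in\mb$ if $s$ is matched and $s'$ is either unmatched or received later. The next lemma is known (see~\cite[Remark~2.11]{DMS}). Proofs for this section and the next are in Appendix~\ref{app:sem}.

\begin{lemma}\label{lem:valid}
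Let $t$ be a pre-trace in which the events of each process $p$ label a path of its automaton from $l_p^0$. Some execution follows these paths and has trace $t$ iff $\po\cup\src\cup\mb$ is acyclic.
\end{lemma}

\smallskip\noindent{\bf Width.}
The undirected graph $G(t)$ has the events of $t$ as vertices. A \emph{process edge} joins two consecutive events of a process, and a \emph{message edge} joins the two ends of a message. A \emph{tree decomposition} of a graph is a tree of vertex sets, called bags, such that every edge is contained in a bag and the bags containing any given vertex form a nonempty subtree. The \emph{treewidth} is the least $\tau$ for which bags of size $\tau+1$ suffice. \emph{Path decompositions} and \emph{pathwidth} are defined by requiring the tree to be a path. The treewidth of $t$ is that of $G(t)$, and the \emph{width} of $t$ is the pathwidth of $G(t)$.

\section{Bounded-Width Semantics}\label{sec:semantics}

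A \emph{$K$-schedule} of a trace is a sequence of operations on $K+1$ slots. An operation \emph{creates} an event in a free slot, \emph{links} the events of two slots by a process edge or a message edge, or \emph{retires} an event and frees its slot. Every event is created and retired once, and every edge is linked once. An event is \emph{live} while it occupies a slot. We view a schedule as a word over a finite alphabet, whose letters record the operation, the slots, and the action or the kind and direction of the edge.

The successive sets of live events form a path decomposition. Conversely, a path decomposition yields a schedule, one bag after another. So a trace has a $K$-schedule iff its width is at most $K$.

A schedule may create a receive before its send, and may extend a process at several places at once. It can nevertheless be validated with finite memory.

\begin{lemma}\label{lem:sem}
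For every $\Sys$ and $K$ there is a finite automaton $\Sys_K$, the \emph{$K$-bounded semantics}, that accepts the $K$-schedules of the traces of $\Sys$. Each accepting state carries a vector of local states. The vectors of the reachable accepting states are exactly those reached by executions whose trace has width at most $K$.

A state of $\Sys_K$ has $O((K+n)^2+(K+n)\log|\Sys|)$ bits. Transitions can be checked in time polynomial in $|\Sys|$ and $K$, and in logarithmic space if $K$ and $n$ are fixed.
\end{lemma}

This semantics covers the earlier ones. Call a trace \emph{round-based} if its events can be divided into a sequence of rounds such that both ends of a message lie in the same round, and each process goes through the rounds in order, doing its sends before its receives in each of them. All traces of a mailbox system that is synchronizable in the sense of any of~\cite{BEJQ,GLL20,GLL21,DMS} are round-based. Call a trace \emph{existentially $B$-bounded} if it has an execution in which no buffer ever holds more than $B$ matched sends.

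\begin{proposition}\label{pr:old}
A round-based trace has width at most $3n+1$. An existentially $B$-bounded trace has width at most $n(B+1)$.
\end{proposition}

\section{Characterizing Traces of Bounded Width}\label{sec:char}

We characterize bounded width in two ways. The first, by forbidden patterns, leads to the completeness check. The second, by treewidth, determines its scope. The proofs are in Appendix~\ref{app:char}.

A set of events is \emph{connected} if it is nonempty and induces a connected subgraph of $G(t)$. An \emph{$\ell$-web} consists of pairwise disjoint connected sets $B_1,\ldots,B_\ell$ and, for each pair $i<j$, of $\ell$ pairwise disjoint connected sets that meet both $B_i$ and $B_j$. Sets chosen for different pairs may overlap. An \emph{$h$-tree} is a subgraph of $G(t)$ that is a subdivision of the complete binary tree of height $h$.

\begin{definition}
Let $k\ge1$. A trace is \emph{$k$-tame} if it contains no $(k+2)$-web and no $(2k+1)$-tree. A system is $k$-tame if all its traces are.
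\end{definition}

Let $K(k)=2k(k+2)^2$. The next lemma follows from theorems of Reed and Wood~\cite{RW} and of Groenland, Joret, Nadara and Walczak~\cite{GJNW}.

\begin{lemma}\label{lem:sandwich}
Every trace of width at most $k$ is $k$-tame. Every $k$-tame trace has width less than $K(k)$.
\end{lemma}

Lemma~\ref{lem:sandwich} holds for all graphs. The second characterization depends on FIFO communication.

\begin{theorem}\label{th:collapse}
A trace with $n$ processes and treewidth at most $\tau$, where $\tau\ge1$, has width less than
\[
(\tau+1)\bigl(8(\tau^2+\tau)^{\tau}+1+\log_2 n\bigr).
\]
\end{theorem}

The idea is as follows. A part of the trace with few neighbors occupies few intervals of the processes, apart from processes that it contains entirely. Suppose that we select one subinterval in each of these intervals, and that the selection includes a message for each pair of intervals that communicate. No other message can overtake the selected ones, so the selection separates what lies to its left from what lies to its right. Disjoint separators of this kind are linearly ordered, and a schedule can sweep through them. A smaller part that contains no such separator must either avoid an interval or a communicating pair, or split an interval into several. The treewidth limits the splitting, which allows an induction.

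The dependence on $\tau$ cannot be polynomial.

\begin{theorem}\label{th:lower}
For every $n\ge1$ there is a trace with $n$ processes, some of which send to themselves, that has treewidth at most $6n^2+3$ and width at least $2^n-2$.
\end{theorem}

\section{Checking Tameness}\label{sec:check}

We reduce $k$-tameness to an emptiness problem under the $K(k)$-bounded semantics. We first show that this semantics contains a violation if there is one at all. We then give a monitor that recognizes violations.

\subsection{Borderline Violations}

Following~\cite{BEJQ}, we consider violations whose strict prefixes are not violations.

\begin{lemma}\label{lem:border}
Let $\mathcal C$ be a set of traces of width less than $K$, where $K\ge0$. If some trace of $\Sys$ is outside $\mathcal C$, then some trace of $\Sys$ of width at most $K$ is outside $\mathcal C$.
\end{lemma}

By Lemma~\ref{lem:sandwich}, this applies to the $k$-tame traces, with $K=K(k)$.

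\subsection{Detecting Violations}

The monitor guesses a pattern while it reads a schedule. A web consists of polynomially many connected sets, which can be tracked separately. A $(2k+1)$-tree has exponentially many branches, but the monitor does not need to tell them apart. It records only the height of each live event in the tree.

\begin{lemma}\label{lem:monitor}
There is a nondeterministic automaton $\Mon(k,K)$ that accepts a $K$-schedule of a trace $t$ iff $t$ is not $k$-tame. The size of a state, and the time needed to check a transition, are polynomial in $k$ and $K$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:check}. Together with Lemma~\ref{lem:sem}, they give the reduction.

\begin{theorem}\label{th:reduction}
Let $K=K(k)$. A system $\Sys$ is $k$-tame iff no word is accepted by both $\Sys_K$ and $\Mon(k,K)$. In that case, $\Sys_K$ yields exactly the reachable vectors of local states of $\Sys$.
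\end{theorem}

\section{Decidability Results}\label{sec:dec}

We can now state the main result. The proofs for this section are in Appendix~\ref{app:dec}.

\begin{theorem}\label{th:main}
Given a finite-state system $\Sys$ and $k\ge1$ in unary, checking whether $\Sys$ is $k$-tame is PSPACE-complete. So is the reachability problem for inputs $(\Sys,k)$ in which $\Sys$ is $k$-tame. The check succeeds whenever all traces of $\Sys$ have width at most $k$. In particular, it succeeds for $k=3n+1$ if they are round-based, and for $k=n(B+1)$ if they are existentially $B$-bounded.
\end{theorem}

A negative answer proves that some trace has width more than $k$. A positive answer proves that all traces have width less than $K(k)$, which is what verification needs. We do not know whether the exact question, whether all traces have width at most $k$, is in PSPACE.

We next describe the systems covered as $k$ grows. MSO formulas over traces use the action labels, $\po$ and $\src$. The \emph{MSO theory} of $\Sys$ is the set of sentences that hold in all its traces.

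\begin{theorem}\label{th:max}
For a finite-state system $\Sys$, the following are equivalent:
\begin{enumerate}
\item $\Sys$ is $k$-tame for some $k$;
\item the MSO theory of $\Sys$ is decidable;
\item the traces of $\Sys$ have bounded treewidth.
\end{enumerate}
\end{theorem}

The equivalence of (2) and (3) follows from known results~\cite{Seese,MP,BGFLLS}. The new implication is from (3) to (1). Theorem~\ref{th:collapse} also shows that word automata suffice for all the classes in the framework of~\cite{BGFLLS}.

\begin{corollary}\label{cor:nl}
Fix the processes, a finite set of payloads, and an MSO-definable set $\mathcal C$ of traces of bounded treewidth. Deciding whether a given system satisfies $\Tr(\Sys)\subseteq\mathcal C$ is in NL, and so is reachability for the systems that do.
\end{corollary}

At this level of generality, the bound cannot be found automatically in all cases.

\begin{proposition}\label{pr:undec}
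It is undecidable whether a finite-state system is $k$-tame for some $k$.
\end{proposition}

\section{Related Work}

The closest results are those on rounds~\cite{BEJQ,GLL20,GLL21,DMS}. We take from~\cite{BEJQ} the plan of exposing a borderline violation with a monitor. The idea of simulating the send phase and the receive phase of a round side by side comes from~\cite{GLL21,DMS}, and it underlies Proposition~\ref{pr:old}. That round-based mailbox traces have bounded treewidth was shown in~\cite{BGFLLS}. Delpy et al.\ also obtain an NL bound for their class when the number of processes is fixed, and Corollary~\ref{cor:nl} gives such a bound for every fixed MSO-definable class of bounded treewidth. Our check does not tell whether a system is synchronizable. It certifies completeness under a weaker condition. Existentially bounded systems are studied in~\cite{GKM}.

The use of graph decompositions to verify systems with queues is due to Madhusudan and Parlato~\cite{MP}, and was developed through split-width by Aiswarya, Gastin and Narayan Kumar~\cite{AGK}. Lemma~\ref{lem:sem} adapts the word-like case of this technique to mailboxes, and we do not claim the exploration of bounded-width traces as new.

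Bollig et al.~\cite{BGFLLS} added completeness checks to this approach, and~\cite{GFLL} extends them to other communication models. They use special treewidth, which is bounded on a set of traces iff treewidth is. A fixed width bound can be expressed in MSO by excluded minors, so the mere decidability of a check for bounded width follows from their framework. For unbounded rounds they obtain EXPTIME. Our contributions are a check in PSPACE with the processes and the bound as part of the input, and Theorems~\ref{th:collapse} and~\ref{th:lower}, for which we know of no published precedent.

The two forbidden patterns come from graph theory: webs from~\cite{RW} and binary trees from~\cite{GJNW}. The pieces of Appendix~\ref{app:collapse} and Lemma~\ref{lem:chain} are standard tools, and close variants appear in~\cite{GJNW}.

\appendix

\section{Proofs of Sections~\ref{sec:systems} and~\ref{sec:semantics}}\label{app:sem}

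\begin{proof}[of Lemma~\ref{lem:valid}]
The order of an execution contains all three relations. Conversely, take a linear order that contains them. In this order, the matched sends to $q$ appear in the order of their receives, and before the unmatched ones. Each receive comes after its send. So the $i$-th receive of $q$ finds its own message at the head of the buffer. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sem}]
We first express $\mb$ by arcs that follow the edges of $G(t)$. The directed graph $\Gamma$ has three nodes $x,x^-,x^+$ for each event $x$, and a node $u_q$ for each process $q$. Its arcs are:
\begin{itemize}
\item $x^-\to x^+$, for each event $x$;
\item $x\to y$ and $x^+\to y^-$, for each process edge from $x$ to $y$;
\item $s\to r$, $s\to r^+$ and $r^-\to s$, for each message $(s,r)$;
\item $s\to u_q$ for each matched send $s$ to $q$, and $u_q\to s$ for each unmatched one.
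\end{itemize}
Consider a path of length at least two between events, with no event in its interior. Either it is $s\to u_q\to s'$, or it is $s\to r^+\to\cdots\to r'^-\to s'$ for messages $(s,r)$ and $(s',r')$ with $r$ before $r'$ on one process. These paths give exactly the pairs of $\mb$. In a pre-trace, every cycle of $\Gamma$ contains an event. Hence $\Gamma$ is acyclic iff $\po\cup\src\cup\mb$ is.

For each live event, a state of $\Sys_K$ stores a transition of its process, and whether the event has a predecessor, a successor and a message edge. For each process $p$ it stores a flag, initially unset, and a local state, initially $l_p^0$. Finally, it stores the reachability relation of the part of $\Gamma$ built so far, restricted to the nodes $u_q$ and the nodes of live events. The operations act as follows.
\begin{itemize}
\item Creating an event guesses a transition with the given action.
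\item A process edge from $x$ to $y$ requires that they belong to the same process, that the target state of $x$ is the source state of $y$, that $x$ has no successor yet, and that $y$ has no predecessor yet.
\item A message edge requires corresponding actions, and that neither end has a message edge yet.
\item Retiring an event $x$ of $p$ requires a message edge if $x$ is a receive. If $x$ has no predecessor, its source state must be $l_p^0$ and the flag of $p$ must be unset, and the flag is then set. If $x$ has no successor, its target state is stored for $p$.
\end{itemize}
Each operation adds its arcs of $\Gamma$ and blocks if a cycle appears. The arc between a send and $u_q$ is added just before the send is retired. No arc is ever added at the nodes of a retired event, so the restricted relation detects all cycles. A state is accepting if no event is live.

In an accepting run, the process edges are acyclic and each process has at most one event without predecessor. The events of a process therefore form a single path, which follows its automaton from the initial state to the stored state. By Lemma~\ref{lem:valid}, the word is a schedule of the trace of an execution that reaches the stored vector. Conversely, every $K$-schedule of the trace of an execution is accepted by guessing the transitions of that execution. The bounds on size and complexity are immediate. \qed
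\end{proof}

\begin{proof}[of Proposition~\ref{pr:old}]
Fix an execution of a round-based trace, and treat the rounds in order. Within a round, take the sends in the order of the execution, and create each together with its receive, if it has one. Each process has a single FIFO buffer, so its receives are created in program order, as are its sends. For each process, keep live the first and the latest receive of the current round, and the latest of its other events. At the end of the round, link the last of these three to the first receive, if both exist, and keep only the last event of the process. With the two new events, at most $3n+2$ events are live.

For an existentially $B$-bounded trace, follow the witnessing execution. Keep live the latest event of each process and the matched sends not yet received. With the new event, at most $n+nB+1$ events are live. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:char}}\label{app:char}

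\subsection{Forbidden Patterns}

We use the following published facts.
\begin{description}
\item[(G1)] A graph of treewidth at least $\ell^2-1$ has $\ell$ disjoint paths, any two of which are joined by $\ell$ disjoint paths. This is~\cite[Lemma~3.2]{RW} combined with the duality theorem of~\cite{ST}.
\item[(G2)] A graph of treewidth $d-1$ has pathwidth at most $dh+1$ or contains a subdivision of the complete binary tree of height $h+1$~\cite[Theorem~1.1]{GJNW}.
\item[(G3)] A subdivision of the complete binary tree of height $h$ has pathwidth at least $\lceil h/2\rceil$ (see~\cite[Section~2.2]{GJNW}).
\item[(G4)] Let $\mathcal T_0$ be the class of connected graphs. Let $\mathcal T_{h+1}$ be the class of connected graphs with three disjoint vertex sets that induce graphs of $\mathcal T_h$, any two of which are joined by a path avoiding the third. Graphs in $\mathcal T_h$ have pathwidth at least $h$~\cite[Lemma~2.1]{GJNW}.
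\end{description}

\begin{proof}[of Lemma~\ref{lem:sandwich}]
Suppose that $t$ has an $\ell$-web, and fix a path decomposition. The bags that meet a connected set are consecutive, so each $B_i$ determines a range of bags. If these ranges pairwise intersect, one bag meets all the $B_i$. Otherwise the range of some $B_i$ ends before that of some $B_j$ begins, and its last bag meets all $\ell$ sets that join $B_i$ and $B_j$. In both cases some bag has at least $\ell$ elements. So a $(k+2)$-web forces width at least $k+1$. By (G3), a $(2k+1)$-tree does too.

If $t$ is $k$-tame, its treewidth is at most $(k+2)^2-2$ by (G1). By (G2) with $h=2k$, its width is at most $2k((k+2)^2-1)+1<K(k)$. \qed
\end{proof}

\subsection{From Treewidth to Width}\label{app:collapse}

Fix a trace whose graph $G$ has treewidth at most $\tau$. For a set $U$ of events, let $\partial U$ be the set of events outside $U$ that have a neighbor in $U$. Let $\beta(U)$ be the pathwidth of $G[U]$ plus one, with $\beta(\emptyset)=0$. The function $\beta$ is monotone.

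\smallskip\noindent{\bf Pieces.}
Root a tree decomposition with bags of size at most $\tau+1$. Let $\nu(x)$ be the node closest to the root whose bag contains $x$. List the events as $x_1,x_2,\ldots$ by nonincreasing depth of $\nu(x_i)$. The \emph{piece} with \emph{top} $x_i$ is the connected component $X$ of $G[\{x_1,\ldots,x_i\}]$ that contains $x_i$. Pieces have three properties.
\begin{description}
\item[(P1)] Two pieces are nested, or they are disjoint and no edge joins them.
\item[(P2)] The components of $G$ are pieces. The components of a piece minus its top are pieces, called its \emph{children}.
\item[(P3)] Every piece $X$ satisfies $|\partial X|\le\tau$.
\end{description}
The first two follow from the definition. For (P3), let $T$ be the subtree rooted at $\nu(x_i)$. Suppose that $\nu(y)\in T$ and that $z$ is adjacent to $y$. Then $z$ occurs in a bag of $T$, so either $\nu(z)$ is strictly below $\nu(x_i)$, or $z$ is in the bag of $\nu(x_i)$. If $z$ is listed before $x_i$, this gives $\nu(z)\in T$. By connectedness, $\nu(y)\in T$ for all $y\in X$. Every $z\in\partial X$ is listed after $x_i$, so it lies in the bag of $\nu(x_i)$, which also contains $x_i$.

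A \emph{chain} from $X$ down to a piece $Y\subseteq X$ is the sequence $Y=X_1\subset\cdots\subset X_r=X$ in which each piece is a child of the next. Its \emph{offshoots} are the children of the $X_i$ that are not in the chain.

\begin{lemma}\label{lem:chain}
Take a chain from $X$, a set $U\subseteq X$ and $w\ge0$. If $\beta(U\cap O)\le w$ for every offshoot $O$, then $\beta(U)\le w+\tau+1$.
\end{lemma}
\begin{proof}
Let $z_i$ be the top of $X_i$. For $i=1,\ldots,r$, list an empty bag and then the decompositions of $U\cap O$ for the offshoots $O$ that are children of $X_i$. Add $U\cap(\{z_i\}\cup\partial X_i)$ to all these bags. This covers all edges, because $\partial O\subseteq\{z_i\}\cup\partial X_i$. By (P1), $X\cap\partial X_i$ consists of tops $z_j$ with $j>i$. If $z_j\in\partial X_i$, then $z_j\in\partial X_{i'}$ for $i\le i'<j$. So the bags that contain $z_j$ are consecutive. \qed
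\end{proof}

\smallskip\noindent{\bf Frames and Sections.}
An \emph{interval} is a nonempty set of consecutive events of one process. A \emph{frame} is a pair $F=(\Ints,\Lnk)$, where $\Ints$ is a set of at most $\tau$ disjoint intervals and $\Lnk\subseteq\Ints\times\Ints$. Its \emph{size} $|\Ints|+|\Lnk|$ is at most $M=\tau^2+\tau$. A \emph{subframe} is a frame $(\Ints',\Lnk')$ with $\Ints'\subseteq\Ints$ and $\Lnk'\subseteq\Lnk$. A piece $X$ \emph{lies in} $F$ if
\begin{itemize}
\item $X\subseteq\bigcup\Ints$, and each process edge inside $X$ stays within one interval of $\Ints$;
\item each message inside $X$ goes from $I$ to $J$ for some $(I,J)\in\Lnk$.
\end{itemize}
All pieces contained in $X$ then lie in $F$ as well. The piece $X$ \emph{fills} $F$ if, moreover, it meets every $I\in\Ints$ and contains a message from $I$ to $J$ for every $(I,J)\in\Lnk$. A piece that lies in $F$ without filling it lies in a smaller subframe.

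A \emph{section} of $F$ is a set $Z\subseteq\bigcup\Ints$ that meets every $I\in\Ints$ in an interval and contains a message from $I$ to $J$ for every $(I,J)\in\Lnk$. An event of $I\setminus Z$ is \emph{left} of $Z$ if it precedes $Z\cap I$, and \emph{right} of $Z$ otherwise. The next lemma is the only place where the proof uses FIFO.

\begin{lemma}\label{lem:sep}
Let $X$ lie in $F$, and let $Z$ be a section of $F$. Every connected subset of $X\setminus Z$ is entirely left or entirely right of $Z$.
\end{lemma}
\begin{proof}
It suffices to consider an edge inside $X\setminus Z$. A process edge stays in one interval $I$ and cannot jump over the nonempty set $Z\cap I$. Let $(s,r)$ be a message from $I$ to $J$. Then $Z$ contains a message $(s',r')$ from $I$ to $J$, which has the same sender and the same receiver. By FIFO, $s$ precedes $s'$ iff $r$ precedes $r'$. \qed
\end{proof}

\begin{lemma}\label{lem:sweep}
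Let $X$ lie in $F$, and let $w\ge0$. Call a piece $Y\subseteq X$ \emph{heavy} if it contains a section of $F$, and \emph{light} otherwise. If $\beta(Y)\le w$ for all light $Y$, then $\beta(X)\le w+4(\tau+1)$.
\end{lemma}
\begin{proof}
We may assume that $X$ is heavy. Let $Y_1,\ldots,Y_r$ be the minimal heavy pieces, and choose sections $Z_i\subseteq Y_i$. By (P1), the $Y_i$ are disjoint and nonadjacent. Their children are light, so $\beta(Y_i)\le w+1$. A heavy piece that meets $Y_i$ contains it.

Number the $Y_i$ by the order of the $Z_i$ on one interval of $F$. By Lemma~\ref{lem:sep}, $Y_j$ is right of $Z_i$ for $i<j$, and left of $Z_i$ for $i>j$. In particular, the sections appear in the same order on all intervals. The rest of $X$ therefore splits into sets $W_0,\ldots,W_r$, where $W_j$ is right of $Z_i$ for $i\le j$ and left of $Z_i$ for $i>j$. Lemma~\ref{lem:sep} has three consequences.
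\begin{enumerate}
\item[(a)] No edge joins two different sets $W_j$.
\item[(b)] $X\cap\partial Y_j\subseteq W_{j-1}\cup W_j$. Indeed, $Y_j$ together with one neighbor is connected and avoids all other $Y_i$.
\item[(c)] A heavy piece that meets $W_j$ contains $Y_j$ or $Y_{j+1}$, where $Y_0$ and $Y_{r+1}$ are to be ignored. Indeed, it contains some $Y_i$. If $i<j$, it has events on both sides of $Z_j$, so it meets $Z_j$ and contains $Y_j$. If $i>j+1$, it contains $Y_{j+1}$ for the same reason.
\end{enumerate}

We claim that $\beta(W_j)\le w+2(\tau+1)$. Take the chain from $X$ down to $Y_j$, or down to $Y_1$ if $j=0$. By (c), a heavy offshoot $O$ can meet $W_j$ only if $0<j<r$ and $O\supseteq Y_{j+1}$. In that case, take the chain from $O$ down to $Y_{j+1}$. Its offshoots contain neither $Y_j$ nor $Y_{j+1}$, so those that meet $W_j$ are light. Lemma~\ref{lem:chain} gives $\beta(W_j\cap O)\le w+\tau+1$. Applying it again, to the first chain, proves the claim.

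Now concatenate decompositions of $W_0,Y_1,W_1,\ldots,Y_r,W_r$. For each $j$, add $X\cap\partial Y_j$ to all bags of $W_{j-1}$, $Y_j$ and $W_j$. All edges are covered, by (a). The bags containing any event are consecutive, by (b). Each bag gains at most $2\tau$ events, by (P3). \qed
\end{proof}

\smallskip\noindent{\bf The Induction.}
Call a piece \emph{inner} if it does not contain the first event of any process. Pieces contained in an inner piece are inner. Each maximal interval of an inner piece $Y$ is immediately preceded by an event of $\partial Y$, and these events are distinct. So $Y$ has at most $\tau$ maximal intervals. These intervals, with all pairs of them, form a frame $F_Y$ in which $Y$ lies.

Define $D_{\tau+1}=0$ and $D_m=M\cdot D_{m+1}+4(\tau+1)$ for $1\le m\le\tau$. This sequence decreases with $m$.

\begin{lemma}\label{lem:ind}
Let $F$ be a frame with $m\ge1$ intervals, and let $w\ge0$. Suppose that $\beta\le w$ on all inner pieces that lie in $F$ without filling it. Then $\beta(X)\le w+D_m$ for every inner piece $X$ that lies in $F$.
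\end{lemma}
\begin{proof}
We use downward induction on $m$. By Lemma~\ref{lem:sweep}, it suffices to show that $\beta(Y)\le w+M\cdot D_{m+1}$ for each light piece $Y\subseteq X$. Fix such a $Y$. We prove the following by a second induction, on $s$:
\begin{quote}
if a piece $Y'$ lies in a subframe $F'$ of $F_Y$ of size $s$, then $\beta(Y')\le w+s\cdot D_{m+1}$.
\end{quote}
The case $Y'=Y$ and $F'=F_Y$ gives what we need.

For $s=0$ there is no such piece. In general $Y'\subseteq Y$, so $Y'$ is inner and lies in $F$. If it does not fill $F$, then $\beta(Y')\le w$. So suppose that it fills $F$.

Each interval of $F'$ is an interval contained in $Y$, and hence lies inside an interval of $F$. Each interval of $F$ meets $Y'$, and hence contains an interval of $F'$. Thus $F'$ has $m'\ge m$ intervals. If $m'=m$, their union meets each interval of $F$ in exactly one interval. This union also contains $Y'$, which fills $F$. It is then a section of $F$ inside $Y$, which is impossible because $Y$ is light.

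Hence $m<m'\le\tau$. In particular, this case does not arise when $m=\tau$. By the second induction, $\beta\le w+(s-1)D_{m+1}$ on the pieces that lie in $F'$ without filling it. By the first induction, applied to $F'$,
\[
\beta(Y')\le w+(s-1)D_{m+1}+D_{m'}\le w+s\cdot D_{m+1}.
\]
This completes both inductions. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:collapse}]
Let $X$ be an inner piece. By Lemma~\ref{lem:ind} and induction on $s$, every piece that lies in a subframe of $F_X$ of size $s$ has $\beta\le s\cdot D_1$. Since $M\ge2$,
\[
\beta(X)\le M\cdot D_1=4(\tau+1)(M+\cdots+M^\tau)\le 8(\tau+1)M^\tau.
\]
Call this last bound $w_0$.

Now let $X$ be a piece that contains $j\ge1$ first events of processes. We show by induction on $j$ that $\beta(X)\le w_0+(\tau+1)(1+\log_2 j)$. Form a chain from $X$ by moving to a child with more than $j/2$ first events for as long as there is one. Each offshoot has at most $j/2$ first events, so it has $\beta\le w_0+(\tau+1)\log_2 j$. Lemma~\ref{lem:chain} gives the bound for $X$. The theorem follows, since the components of $G$ are pieces and $j\le n$. \qed
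\end{proof}

\subsection{The Lower Bound}

\begin{proof}[of Theorem~\ref{th:lower}]
The processes are $0,\ldots,n-1$. We build pre-traces in which the events of each process are divided into intervals, called \emph{blocks}. We maintain two invariants.
\begin{enumerate}
\item[(i)] The pre-trace is FIFO, and every message from a process to itself is sent before it is received.
\item[(ii)] For all $p$ and $q$, each block of $p$ has messages to at most one block of $q$, and each block of $q$ has messages from at most one block of $p$.
\end{enumerate}
Let $G^\circ$ be the graph of the pre-trace without the process edges between different blocks. We start with one event, an unmatched send of process $n-1$ to itself. This process will never receive.

\smallskip\noindent\emph{One step.}
The operation $\grow(p,q)$ applies when the last block $B$ of $p$ has no message to $q$. It takes three copies of the pre-trace and replaces each block $C$ by the concatenation $C^1C^2C^3$ of its copies. By (ii), two messages from $p$ to $q$ share their source block iff they share their target block, so this preserves FIFO. The operation then adds a send to $q$ at the start of the block $B^1B^2B^3$ and another at its end. It appends to $q$ a new block made of the two matching receives. Both invariants are preserved.

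In the new graph $G^\circ$, the second copy is adjacent to the other two. The first and the third are joined through the four new events. So if $G^\circ$ was in the class $\mathcal T_h$ of (G4), it is now in $\mathcal T_{h+1}$.

\smallskip\noindent\emph{The recursion.}
The procedure $\build(0)$ does nothing. For $i\ge1$, the procedure $\build(i)$ applies when the last block $C_i$ of process $i$ has no message to $i-1$. It performs
\[
\grow(i,i-1);\quad \build(i-1);\quad \grow(i-1,i-1);\quad \build(i-1),
\]
and then merges the last two blocks of each of the processes $0,\ldots,i-1$.

By induction on $i$, its net effect on the blocks is to append one block $C_j$ to each process $j<i$. The only new pairs of blocks that carry messages are among $(C_{j+1},C_j)$ and $(C_j,C_j)$ for $j<i$. Each recursive call starts from a fresh block, and the first one gives that block no message to its own process. So all four calls apply, and the merges preserve (ii). The same induction shows that no process ever has more than $i+1$ new blocks during $\build(i)$, and that $\grow$ is called $2^{i+1}-2$ times.

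Let $t$ be the result of $\build(n-1)$. It has one block per process, so $G(t)=G^\circ$. Merging only adds edges to $G^\circ$. By (G4), $t$ has width at least $2^n-2$.

\smallskip\noindent\emph{Treewidth.}
There are never more than $n^2$ blocks. We maintain a tree decomposition of $G^\circ$ whose root bag contains the first and last events of all blocks. For $\grow$, we attach the three copies of the decomposition to a new root. Its bag holds these events from the three copies, and the four new events. A merge adds an edge inside the root bag. So all bags have size at most $6n^2+4$.

\smallskip\noindent\emph{Executability.}
For each process $j$ we define a linear order $L_j$ on the events of $j$ and the sends from $j+1$ to $j$. Start from the program order of $j$, and go through its receives in order. When a message comes from $j+1$, insert its send immediately after the send of the previously received message, or at the start if there is none. By (i), the matched sends to $j$ then appear in the order of their receives, and each precedes its receive.

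The order $L_{j+1}$ shares with $L_0,\ldots,L_j$ only the sends from $j+1$ to $j$. By FIFO, it orders them as $L_j$ does. Two linear orders that agree on their intersection have a common linear extension, so by induction all the $L_j$ have one. It contains $\po\cup\src\cup\mb$, because the unmatched sends go to a process that never receives. By Lemma~\ref{lem:valid}, $t$ is a trace of the system whose processes allow every action. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:check}}\label{app:check}

\begin{proof}[of Lemma~\ref{lem:border}]
Take a shortest execution whose trace $t$ is outside $\mathcal C$. If it is empty, we are done. Otherwise, removing its last event $x$ gives a trace in $\mathcal C$, whose graph is $G(t)$ minus $x$. Add $x$ to every bag of an optimal path decomposition of that graph. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:monitor}]
The monitor ignores action labels. It first chooses which pattern to look for.

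\smallskip\noindent\emph{Webs.}
There is one color for each of the $O(k^3)$ sets of a $(k+2)$-web. When an event is created, the monitor guesses its set of colors and checks the disjointness conditions. For each required intersection of two sets, one bit records whether an event with both colors has been seen.

For each color, the monitor also stores the partition of the live events of that color into connected components of the colored subgraph built so far. Linking two events of the color merges their classes. When the last live member of a class is retired, a component is complete. The color class is connected iff this happens exactly once.

\smallskip\noindent\emph{Trees.}
Let $h=2k+1$. The monitor gives some events a level in $\{0,\ldots,h\}$, and orients some edges between them from parent to child. It checks three conditions:
\begin{itemize}
\item some event of level $h$ has no incoming edge;
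\item every event has at most one incoming edge;
\item every event of level $i>0$ has either a single child, of level $i$, or two children, of level $i-1$.
\end{itemize}
This takes $O(\log h)$ bits per live event, which are examined when it is retired, and one global bit.

Suppose that the conditions hold. By the first two, the events reachable from the event of the first condition form a finite tree. By the third and induction on $i$, each of its events of level $i$ has an $i$-tree among its descendants, itself included. Conversely, orient an $h$-tree away from its root. Give level $i$ to the nodes of height $i$ of the underlying binary tree, and to the events that subdivide the edges just above them. This satisfies the conditions. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:reduction}]
By Lemmas~\ref{lem:sem} and~\ref{lem:monitor}, a common word exists iff $\Sys$ has a trace of width at most $K$ that is not $k$-tame. By Lemmas~\ref{lem:sandwich} and~\ref{lem:border}, this holds iff $\Sys$ is not $k$-tame. If $\Sys$ is $k$-tame, all its traces have width less than $K$, so Lemma~\ref{lem:sem} gives the second claim. \qed
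\end{proof}

\section{Proofs of Section~\ref{sec:dec}}\label{app:dec}

\begin{proof}[of Theorem~\ref{th:main}]
Since $K(k)=O(k^3)$, the automata of Theorem~\ref{th:reduction} have states of polynomial size. They can be explored on the fly, so both problems are in PSPACE. The sufficient conditions follow from Lemma~\ref{lem:sandwich} and Proposition~\ref{pr:old}.

For hardness, we encode the intersection problem for finite automata $A_1,\ldots,A_m$~\cite{Kozen} in a ring, as in~\cite{BEJQ,DMS}. Process $p_i$ simulates $A_i$. Process $p_1$ repeatedly chooses a letter, sends it around the ring, and waits for its return. Each process takes a transition on the letter as it passes it on. Instead of a letter, $p_1$ may send an end marker, which processes pass on only from accepting states. When the marker returns, $p_1$ enters a state $l$. Thus $l$ is reachable iff the intersection is nonempty. At most one message is in transit at any time, so the ring is $2m$-tame. This proves hardness of reachability.

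For tameness, add processes $g$ and $g'$, and let $k=2(m+2)$. From $l$, process $p_1$ sends a start message to $g$. After receiving it, $g$ may send to $g'$ and receive in any order. Process $g'$ returns every message that it receives. If $l$ is unreachable, the traces are those of the ring, and the system is $k$-tame.

Otherwise, for any $j$, process $g$ can send $j$ messages and then perform $j^2$ times a receive followed by a send. Contract the $i$-th of these pairs to a vertex $y_i$. Then $y_i$ is adjacent to $y_{i+1}$, and it is joined to $y_{i+j}$ by its own path through $g'$. So the trace has the $j\times j$ grid as a minor. The width is unbounded, and by Lemma~\ref{lem:sandwich} the system is not $k$-tame. Hardness follows, since PSPACE is closed under complement. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:max}]
$(1)\Rightarrow(2)$. A trace can be defined in MSO inside any of its $K$-schedules. Events are the positions that create them. Two events are joined by an edge iff some letter links their slots while both are live. The order $\po$ is the transitive closure of the process edges. MSO sentences on words effectively define regular languages~\cite{Buchi}. So from a sentence $\varphi$ we can compute an automaton that accepts a $K$-schedule iff its trace violates $\varphi$. For $K=K(k)$, it remains to test its intersection with $\Sys_K$ for emptiness.

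$(2)\Rightarrow(3)$. Seese~\cite{Seese} proved that a class of finite graphs has bounded treewidth if its MSO theory, with quantification over sets of vertices and sets of edges, is decidable. An event is the source of at most one process edge and one message edge, so a set of edges of $G(t)$ can be coded by two sets of events. Hence this theory of the graphs $G(t)$, for $t\in\Tr(\Sys)$, reduces to the MSO theory of $\Sys$.

$(3)\Rightarrow(1)$. Apply Theorem~\ref{th:collapse} and Lemma~\ref{lem:sandwich}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:nl}]
By Theorem~\ref{th:collapse}, the traces of $\mathcal C$ have width less than a constant $K$. As in the previous proof, a fixed automaton recognizes the $K$-schedules of traces outside $\mathcal C$. By Lemma~\ref{lem:border}, the inclusion fails iff this automaton and $\Sys_K$ accept a common word. If it holds, reachability can be checked on $\Sys_K$. States of $\Sys_K$ have $O(\log|\Sys|)$ bits, and NL is closed under complement. \qed
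\end{proof}

\begin{proof}[of Proposition~\ref{pr:undec}]
A deterministic Turing machine can be simulated by one process that keeps the tape in its own buffer and rotates it. This gives a system with a local state that is reachable iff the machine halts. If the machine halts, the system has finitely many traces, so it is $k$-tame for some $k$.

Suppose that the existence of $k$ were decidable. If no $k$ exists, the machine does not halt. Otherwise we find one by trying $k=1,2,\ldots$, and decide reachability by Theorem~\ref{th:main}. This would decide the halting problem. \qed
\end{proof}

\end{document}
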